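# Learning to Switch Among Arbitrary Semi-Markov Agents via 2-Layer Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret guarantees for learning to switch control within a team require Markovian agents and a small state space. We show that neither is needed, and that the agents need not be modeled at all. Each of $D$ agents may depend in any way on everything that has happened since it took control, and the state and action spaces may be infinite. Only the environment has structure: it belongs to a class $\mathcal P$ with pushforward coverability $C$, for example a class of models of rank $C$. Over $K$ episodes of length $L$, our algorithm has regret $\tilde O\big(\sqrt{CDLK\log(|\Pi||\mathcal P|)}\big)$ against any finite class $\Pi$ of history-dependent switching policies, with no lower-order term. Teams that share an environment also share the cost of learning it. We prove that the joint dependence on $C$, $D$, $L$, $K$ and $\log|\Pi|$ is optimal up to logarithmic factors. Finally, we show that the 2-layer structure is essential. An algorithm that ignores the agents' actions can suffer linear regret for $2^{L-2}$ episodes, even if it knows the environment and $C=D=2$.

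## 1 Introduction

A human and a machine may do better by taking turns than either does alone. Balazadeh et al. (2022) formulated the problem of learning who should be in control as a 2-layer Markov decision process (MDP). In the first layer the selected agent picks an action, and in the second the environment responds. Their algorithm, UCRL2-MC, estimates one table per layer, so that many teams can share the table of the environment.

The two layers are, however, very different objects. We often have good models of a car, and we rarely have good models of its driver. This raises the question we study: is a model of the environment layer enough to learn to switch, whatever the agents do? There are three obstacles.

— *Memory.* A driver needs time to settle in after a takeover, becomes tired, and reacts to recent events. Balazadeh et al. leave such semi-Markov agents as an open problem. Their policies have exponentially many parameters in $L$, even with two states.

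— *Large spaces.* If states never repeat, then even a Markovian agent cannot be estimated without further assumptions. From the viewpoint of the switching policy, the dynamics do not belong to any small class.

— *Censoring.* Interrupting an agent hides what it would have done next. A policy may interrupt at every step, so importance weights for whole trajectories grow exponentially.

We overcome these obstacles with an algorithm that cuts observed trajectories at the handovers and uses the environment model only to join the pieces. For $N$ teams, and costs normalized to $[0,1]$ per episode, its total regret is

$$\tilde O\Big(N\sqrt{CDLK\log|\Pi|}+\sqrt{CDLNK\log|\mathcal P|}\Big).$$

The number of states, the number of actions and the complexity of the agents do not appear. The first term is optimal up to logarithmic factors. With finitely many states, no model class is needed, which resolves the semi-Markov problem in its original setting. Moreover, whereas Balazadeh et al. support the 2-layer formulation by comparing upper bounds and by simulations, we prove an exponential separation from every algorithm that ignores the agents' actions.

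Our results concern the number of episodes. The algorithm enumerates $\Pi$ and $\mathcal P$, and we make no claim of computational efficiency.

## 2 Related work

Semi-Markov options and their interruption were introduced by Sutton et al. (1999). The regret bounds of Fruit et al. (2017) and Drappo et al. (2023) concern tabular problems in which options run until a prescribed termination. Here, the termination is what must be learned.

Competing with a policy class without modeling the dynamics is known as agnostic policy learning. It can require exponentially many episodes in low-rank MDPs (Sekhari et al., 2021), and also under pushforward coverage with exploratory resets (Krishnamurthy et al., 2025; Li, 2026). Positive results under coverability use a function class for the values or the dynamics (Xie et al., 2023; Amortila et al., 2024b). In our problem, such a class would have to describe the agents. Krishnamurthy et al. (2025) show that pushforward coverable MDPs have small sampled emulators, and learn one for Block MDPs using resets and a local simulator. We use only ordinary episodes.

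The closest estimators are those of Jia et al. (2023) and Li et al. (2026), who also combine pieces of trajectories. They cut at frequently visited states and obtain PAC bounds for Markov policy classes of small spanning capacity. In our setting no state need be visited twice, and the spanning capacity may be $2^L$. Harada et al. (2026) obtain square-root regret for adaptively probing independent scalar variables. Our pieces are censored random paths, linked through an unknown environment.

We build on several known techniques. The algorithm uses exponential weights (Auer et al., 2002) and a tempered posterior (Zhang, 2006). The weights of our estimator combine multiple importance sampling (Veach & Guibas, 1995), as used in stochastic meshes (Broadie & Glasserman, 2004), with implicit exploration (Neu, 2015). The logarithmic price of censoring adapts an argument for one-sided feedback (Cesa-Bianchi et al., 2017). The proof of Theorem 6 adapts the rich-observation combination lock (Krishnamurthy et al., 2016; Sekhari et al., 2021).

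## 3 Switching Among Semi-Markov Agents as a 2-Layer Process

Let $\mathcal D$ be a team of $D$ agents, and let the state space $\mathcal S$ and action space $\mathcal A$ be countable. An episode has $L$ steps and starts at a fixed state $s_1$. A *history* of length $|h|=t$ is a sequence $h=(s_1,d_1,a_1,\dots,s_t,d_t,a_t)$.

A *switching policy* $\pi$ maps the history before step $t$ and the state $s_t$ to an agent $d_t$. It is *Markov* if it has the form $d_t=\pi_t(s_t,d_{t-1})$. A trajectory $\tau$ has a known cost $c(\tau)\in[0,1]$, and $V(\pi)$ denotes the expected cost of $\pi$. This includes the sum of environment, control and switching costs used by Balazadeh et al., divided by $L$.

**The agent layer.** A *stint* is a maximal run of consecutive steps with the same agent. If step $t$ belongs to a stint that began at step $u$, then

$$a_t\sim p_{d_t}(\cdot\mid u,s_u,a_u,\dots,s_{t-1},a_{t-1},s_t).$$

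The policies $p_d$ are unknown and arbitrary. In particular, an agent may have any hidden state that is initialized when it takes control.

**The environment layer.** The next state is drawn from $P_{t+1}(\cdot\mid s_t,a_t)$. We write this as $P(\cdot\mid h)$, and let $P(\cdot\mid\emptyset)$ be the point mass at $s_1$. The *pushforward coverability* of $P$ (Xie & Jiang, 2021; Amortila et al., 2024a) is

$$C(P)=\max_{t\le L}\sum_s m^P_t(s),\qquad\text{where } m^P_t(s)=\sup_{|h|=t-1}P(s\mid h).$$

Clearly $1\le C(P)\le|\mathcal S|$. If each $P_t$ has rank at most $r$, then $C(P)\le r$, as one sees by expanding its rows in a barycentric spanner. The learner is given a finite class $\mathcal P$ that contains $P$, and a number $C$ such that $C(Q)\le C$ for all $Q\in\mathcal P$. It observes all states and actions.

**Segments.** A *segment* is a sequence $y=(s_u,d,a_u,\dots,s_v,d,a_v)$ with a single agent, labeled with its steps $u\le v\le L$. Let $\mathcal Y_u$ be the set of segments that start at step $u$, and let $s(y)=s_u$. We write $y\preceq y'$ if $y$ is a prefix of $y'$, possibly equal to it. Define

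$$\mu(y)=\prod_{t=u}^v p_d(a_t\mid u,s_u,a_u,\dots,s_t)\prod_{t=u+1}^vP_t(s_t\mid s_{t-1},a_{t-1}).$$

For $|h|=u-1$, let $\chi_\pi(h,y)=1$ if $d$ is not the last agent of $h$ and $\pi$ selects $d$ at steps $u,\dots,v$ of the concatenation $hy$. Otherwise let $\chi_\pi(h,y)=0$. If $\pi$ is run from $h$, then

$$\Pr(\text{a stint begins at step $u$ and has prefix } y\mid h)=\chi_\pi(h,y)\,P(s(y)\mid h)\,\mu(y).\tag{1}$$

The first factor is known and the second depends only on the environment. The third cannot be learned pointwise, but it does not depend on $h$ or $\pi$, and the data contain samples from it.

## 4 Learning to Switch in a Team of Semi-Markov Agents

Given a finite class $\Pi$ of switching policies, the regret over $K$ episodes is

$$R(K)=\mathbb E\sum_{k=1}^K c(\tau_k)-K\min_{\pi\in\Pi}V(\pi).$$

Throughout, we set $\gamma=80+10\log(CDLK)$.

**Batches.** A *batch* from a distribution $w$ on $\Pi$ consists of $b$ independent episodes. In episode $i$ we draw $\pi_i\sim w$ and run it. We write $h_{i,u}$ for its history before step $u$.

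We also draw an independent fair bit $\zeta_i$, number the stints of the episode $1,2,\dots$, and *record* those whose number has parity $\zeta_i$. Let $I_u$ be the set of episodes in which a stint beginning at step $u$ would be recorded. Whether $i\in I_u$ is determined by $h_{i,u}$ and $\zeta_i$. We skip every other stint because the state at a handover both ends one stint and begins the next, which makes the two dependent.

**The estimator.** Given a model $Q\in\mathcal P$, fix strictly positive functions $m_u\ge m_u^Q$ with $\sum_sm_u(s)\le2C$. For $y\in\mathcal Y_u$, write $m(y)=m_u(s(y))$, let $n(y)$ be the number of recorded stints with prefix $y$, and define

$$\bar n_Q(y)=\sum_{i\in I_u}\chi_{\pi_i}(h_{i,u},y)\,Q(s(y)\mid h_{i,u}),\qquad \hat\mu(y)=\frac{n(y)}{\bar n_Q(y)+\gamma m(y)}.$$

For each policy $\pi$, we weight histories by imitating Eq. 1. Let $W(\emptyset)=1$ and, for a history $hy$ whose last stint is $y$, let

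$$W(hy)=W(h)\,\chi_\pi(h,y)\,Q(s(y)\mid h)\,\hat\mu(y).$$

Only finitely many histories have positive weight. With $\nu_t=\sum_{|h|=t}W(h)$, our estimate is

$$\hat V(\pi)=\begin{cases}\sum_{|h|=L}W(h)\,c(h)&\text{if }\nu_t\le2\text{ for all }t\le L,\\ 2&\text{otherwise.}\end{cases}\tag{2}$$

We measure the error of the model only on the transitions that occur in the batch:

$$H^2(h)=\sum_s\Big(\sqrt{P(s\mid h)}-\sqrt{Q(s\mid h)}\Big)^2,\qquad\mathcal E=\sum_{i=1}^b\sum_{u=1}^LH^2(h_{i,u}).$$

The following theorem is the core of the analysis (proven in Appendix A).

**Theorem 1.** *Fix $w$, $Q$ and $b$, and let $\varepsilon=\mathbb E\min\{1,\mathcal E\}$. There are numbers $V^\circ(\pi)\in[0,V(\pi)]$ such that*

*(a) $\mathbb E\hat V(\pi)\le V(\pi)+15\varepsilon+1/K$ for every $\pi\in\Pi$;*

*(b) $\mathbb E\exp\big(V^\circ(\pi)-\hat V(\pi)\big)\le1+4\varepsilon+1/K$ for every $\pi\in\Pi$;*

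*(c) $\sum_\pi w(\pi)\big(V(\pi)-V^\circ(\pi)\big)\le24\gamma CDL(1+\log b)/b$.*

Thus the estimate is nearly optimistic for every policy, however poorly the batch covers it. For a policy drawn from $w$, bias and variance together cost only $\tilde O(CDL/b)$, apart from the model error. This allows exponential weights with a constant learning rate.

> **Algorithm 1.** Input: $\Pi$, $\mathcal P$, $C$, $K$ and a batch size $b$.
>
> 1. Let $w$ be uniform on $\Pi$ and $\rho$ be uniform on $\mathcal P$.
> 2. For each of $\lfloor K/b\rfloor$ rounds:
>    - (i) Collect a batch from $w$.
>    - (ii) Draw $Q\sim\rho$ and compute $\hat V(\pi)$ for all $\pi\in\Pi$ by Eq. 2.
>    - (iii) Multiply each $w(\pi)$ by $e^{-\hat V(\pi)}$ and normalize.
>    - (iv) Multiply each $\rho(Q')$ by $\prod_{i,u}Q'(s_{i,u}\mid h_{i,u})^{1/4}$ and normalize.
> 3. Use any policy in the remaining episodes.

**Theorem 2.** *Let $\Lambda=1+\log|\Pi|+\log|\mathcal P|$ and $b=\lceil\gamma\sqrt{CDLK/\Lambda}\rceil$. For all semi-Markov agents and all $P\in\mathcal P$, Algorithm 1 satisfies*

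$$R(K)\le466\,\gamma\sqrt{CDLK\Lambda}.$$

When $\mathcal S$ is finite, we can regard the pair $(a_t,s_{t+1})$ as the agent's action. The agents remain semi-Markov, and the new environment just copies the second coordinate. It is therefore known, and its coverability is at most $|\mathcal S|$. Since there are at most $D^{|\mathcal S|DL}$ Markov switching policies, we obtain the following corollary.

**Corollary 3.** *For any semi-Markov agents in any unknown environment with finitely many states, regret $\tilde O(\sqrt{|\mathcal S|DLK\log|\Pi|})$ is achievable. Against all Markov switching policies, this is $\tilde O(|\mathcal S|DL\sqrt K)$.*

**Remarks.** If $\mathcal A$ is finite, a machine policy can be learned jointly with the switching policy. Replace the machine by $|\mathcal A|$ agents that each play one fixed action, and let $\Pi$ range over pairs of machine and switching policies.

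Some limit on memory across handovers is necessary. An agent that saw the whole sequence $d_1,\dots,d_L$ could act well at the last step for just one secret sequence. Finding it would take on the order of $D^L$ episodes, even with a single state.

## 5 Learning to Switch Across Teams That Share an Environment

Now consider $N$ teams, each of which plays $K$ episodes in the same environment $P$. The agents of different teams may be unrelated. Let $R(K,N)$ be the sum of the teams' regrets, where each team is compared with its own best policy in $\Pi$.

We keep one distribution $w$ per team and a single shared distribution $\rho$. In each round, all teams perform step (i) in parallel. Steps (ii)–(iv) are then performed on their batches, one team after another.

**Theorem 4.** *Let $\Lambda=1+\log|\Pi|+N^{-1}\log|\mathcal P|$ and $b=\lceil\gamma\sqrt{CDLK/\Lambda}\rceil$. Then*

$$R(K,N)\le466\,\gamma N\sqrt{CDLK\Lambda}\le466\,\gamma\Big(N\sqrt{CDLK(1+\log|\Pi|)}+\sqrt{CDLNK\log|\mathcal P|}\Big).$$

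Once $N\ge\log|\mathcal P|$, this is within a constant factor of the bound for a known environment.

## 6 Lower Bounds

Both results below hold for randomized algorithms that know the environment and may use switching rules outside $\Pi$ (proofs in Appendix A).

### 6.1 Optimality of the regret

**Theorem 5.** *Let $\kappa,\omega\ge1$, $D\ge2$ and $L\ge10$ be integers. Set*

$$M=2^\kappa D\Big\lfloor\frac{L}{2\kappa+4}\Big\rfloor,\qquad\Gamma=\omega\Big\lfloor\frac L5\Big\rfloor,$$

*and assume $M\ge650$ and $K\ge M\Gamma$. There are a known environment with $2^\kappa+\omega+1$ states, six actions and $C(P)=2^\kappa+2$, a cost, and a class $\Pi$ of at most $M4^\Gamma$ Markov switching policies with the following property. For every algorithm, some semi-Markov agents force*

$$R(K,N)\ge N\sqrt{M\Gamma K}\,/\,250.$$

Whenever $\Gamma\ge\log M$, this is $\Omega\big(N\sqrt{CDLK\log|\Pi|/\log C}\big)$. It matches the first term of Theorem 4 in all parameters simultaneously, up to logarithmic factors.

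Taking $\omega=2^\kappa$ gives $\tilde\Omega(|\mathcal S|L\sqrt{DK})$ against Markov switching policies. Hence, for teams of fixed size, the minimax regret of the tabular semi-Markov problem is $\tilde\Theta(|\mathcal S|L\sqrt K)$ in this parameter range. With Markovian agents, additive costs and no switching cost, regret $\tilde O(\sqrt{|\mathcal S|DLK})$ is possible (Zhang et al., 2024). For a fixed team size, arbitrary memory therefore costs a factor of $\sqrt{|\mathcal S|L}$.

### 6.2 Necessity of the two layers

Call an algorithm *action-blind* if it observes the states, its own switches and the costs, but not the agents' actions. Any problem-agnostic algorithm that treats the task as an MDP with action set $\mathcal D$ is action-blind.

**Theorem 6.** *For each $L\ge2$, there are a known environment with $C(P)=2$, a cost, and a class of $2^L$ Markov switching policies for two agents with the following property. For every action-blind algorithm and every $K\le2^{L-2}$, some deterministic, time-dependent Markovian agents force $R(K)\ge K/2$.*

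On the same instances, Algorithm 1 has regret $O(L\sqrt K\log(LK))$. The construction uses very large state and action spaces, on which Theorem 2 does not depend.

## 7 Conclusions and Future Work

We have shown that a coverable model of the environment suffices to learn to switch among arbitrary semi-Markov agents. The resulting regret is optimal up to logarithmic factors when the environment is known or shared by enough teams, and it is unattainable without observing the agents' actions.

Several questions remain. We have not shown that the term involving $\log|\mathcal P|$ is tight. For the particular class of all Markov switching policies, our bounds differ by a factor of $\sqrt D$. It would also be valuable to replace the enumeration of $\Pi$ by an optimization oracle, and to allow memory that fades gradually after a handover.

## A Proofs

### A.1 Proof of Theorem 1

For $y\in\mathcal Y_u$, define

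$$q(y)=\mathbb E\big[\chi_{\pi_1}(h_{1,u},y)P(s(y)\mid h_{1,u})\big],\qquad\bar m(y)=m(y)+m^P_u(s(y)),$$

$$\psi^\circ(y)=\min\Big\{1,\frac{8\gamma\,\bar m(y)}{b\,q(y)}\Big\},$$

with $\psi^\circ(y)=1$ if $q(y)=0$. We set

$$V^\circ(\pi)=\mathbb E_{\tau\sim\pi}\Big[c(\tau)\prod_{\text{stints }y\text{ of }\tau}(1-\psi^\circ(y))\Big]\in[0,V(\pi)].$$

We first prove (c). Then we derive a decomposition of the estimation error, from which (a) and (b) follow.

— *Proof of (c).*

The left-hand side of (c) is at most the expected sum of $\psi^\circ$ over the stints of an episode with $\pi\sim w$. By Eq. 1, $y$ is a prefix of a stint of that episode with probability $q(y)\mu(y)$. Hence $y$ is a complete stint with probability $q(y)\mu(y)-\sum_{y'}q(y')\mu(y')$, where $y'$ ranges over the one-step extensions of $y$.

Fix a starting step $u$, an agent $d$ and a starting state $s$. On the corresponding segments $\bar m$ is constant, and $\mu$ gives the marginals of a random path $y_u\preceq\dots\preceq y_L$, where $y_t$ ends at step $t$. Along this path, $\bar m\ge q(y_u)\ge\dots\ge q(y_L)$. With $q(y_{L+1}):=0$, these segments contribute

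$$\mathbb E\sum_{t=u}^L\big(q(y_t)-q(y_{t+1})\big)\psi^\circ(y_t)\le\int_0^{\bar m}\min\Big\{1,\frac{8\gamma\bar m}{bx}\Big\}dx\le\frac{8\gamma\bar m(1+\log b)}b.$$

The sum of $\bar m$ over $s$ is at most $3C$. Summing also over $u$ and $d$ gives (c).

— *Decomposing the error.*

Fix $\pi$, a horizon $\ell\le L$, a function $f$ from histories of length $\ell$ to $[0,1]$, and a deterministic function $\psi$ from segments to $[0,1]$. In what follows, only segments that end by step $\ell$ are considered. Let $\hat f=\sum_{|h|=\ell}W(h)f(h)$.

For $|h|=\ell$, let $G(h)=\tilde G(h)=f(h)$. For $|h|<\ell$, define recursively

$$g(h,s)=\sum_{y\in\mathcal Y_{|h|+1}:\,s(y)=s}\chi_\pi(h,y)\,\mu(y)\,(1-\psi(y))\,G(hy),$$

$$G(h)=\sum_sP(s\mid h)g(h,s),\qquad\tilde G(h)=\sum_sQ(s\mid h)g(h,s).$$

To interpret $g$, run $\pi$ up to step $\ell$ from history $h$ and next state $s$. By Eq. 1, $g(h,s)$ is the expected product of $f$, the indicator that a stint begins at $s$, and the factors $1-\psi$ of all stints after $h$. Therefore $g$, $G$ and $\tilde G$ take values in $[0,1]$.

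For $y\in\mathcal Y_u$, let

$$F(y)=\sum_{|h|=u-1}W(h)\,\chi_\pi(h,y)\,Q(s(y)\mid h)\,G(hy),$$

and define $\tilde F$ in the same way with $\tilde G$ in place of $G$. Let $A_u=\sum_{y\in\mathcal Y_u}\mu(y)(1-\psi(y))F(y)$. By definition,

$$\sum_{u=1}^\ell\sum_{y\in\mathcal Y_u}\hat\mu(y)\tilde F(y)=\sum_{1\le|h|\le\ell}W(h)\tilde G(h),\qquad A_u=\sum_{|h|=u-1}W(h)\tilde G(h).$$

All models have the same initial state, so $\tilde G(\emptyset)=G(\emptyset)$. Subtracting, we get

$$\hat f-G(\emptyset)=\sum_{u=1}^\ell\Big(\sum_{y\in\mathcal Y_u}\hat\mu(y)\tilde F(y)-A_u\Big).\tag{3}$$

Now fix $u$ and suppose that $\nu_{u-1}\le2$. The quantity $\chi_\pi(h,y)\mu(y)G(hy)$ is at most the probability, starting from $h$ and $s(y)$, that a stint begins there and equals $y$ when cut at step $\ell$. These events are disjoint for different $y$. Since $Q(s\mid h)\le m_u(s)$, it follows that

$$\sum_{y'\succeq y}\mu(y')F(y')\le2m(y)\mu(y),\qquad\sum_{y\in\mathcal Y_u:\,s(y)=s}\mu(y)F(y)\le2m_u(s).\tag{4}$$

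— *Controlling the model error.*

Continue to assume $\nu_{u-1}\le 2$. Let $\bar n_P$ be defined as $\bar n_Q$ with $P$ in place of $Q$. For $y\in\mathcal Y_u$, let

$$Z(y)=\bar n_Q(y)+\gamma m(y),\qquad\theta(y)=\frac{\gamma m(y)}{Z(y)}\in(0,1],$$

$$\delta(y)=\frac8{\gamma m(y)}\sum_{i\in I_u}\Big(\sqrt{P(s(y)\mid h_{i,u})}-\sqrt{Q(s(y)\mid h_{i,u})}\Big)^2.$$

We omit the argument $y$ when it is clear. Apply Lemma 8, with parameter $\theta/4$, to each term of $\bar n_P-\bar n_Q$. Dividing by $Z$ and using $\bar n_Q/Z=1-\theta$ gives

$$\big|\bar n_P/Z-(1-\theta)\big|\le\theta/4+\delta.\tag{5}$$

In particular, $\bar n_P\le(1+\delta)Z$. Let $\mathcal E_u=\sum_{i\in I_u}H^2(h_{i,u})$, so that $\sum_u\mathcal E_u\le\mathcal E$. Since $\delta(y)$ depends only on $u$ and $s(y)$, Eq. 4 gives

$$\sum_{y\in\mathcal Y_u}\mu F\delta\le16\,\mathcal E_u/\gamma.\tag{6}$$

Let $H^2(y)$ be the value of $H^2$ after the last state and action of $y$, and zero if $y$ ends at step $L$. Lemma 8 also gives $|\tilde G(hy)-G(hy)|\le\frac\theta4G(hy)+\frac8\theta H^2(y)$. Hence

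$$\frac{|\tilde F-F|}{Z}\le\frac\theta4\cdot\frac FZ+\frac{16\,m}{\theta Z}H^2(y)=\frac\theta4\cdot\frac FZ+\frac{16}\gamma H^2(y).$$

Each step of each episode is the last step of at most one recorded prefix, so $\sum_u\sum_{y\in\mathcal Y_u}n(y)H^2(y)\le\mathcal E$. Define

$$S_u^\pm=\sum_{y\in\mathcal Y_u}n(y)\,(1\pm\theta/4)\,F/Z,\qquad\Omega_t=\{\nu_0,\dots,\nu_t\le2\}.$$

By Eq. 3, on $\Omega_{\ell-1}$ we have

$$\sum_{u}(S^-_u-A_u)-\frac{16\mathcal E}\gamma\;\le\;\hat f-G(\emptyset)\;\le\;\sum_u(S_u^+-A_u)+\frac{16\mathcal E}\gamma.\tag{7}$$

Let $(\mathcal G_u)$ be the filtration of Lemma 7. The quantities $\nu_{u-1}$, $A_u$ and $\mathcal E_u$, and the functions $F$, $Z$, $\theta$, $\delta$ and $\bar n_P$ on $\mathcal Y_u$, are $\mathcal G_{u-1}$-measurable. The sums $S_u^\pm$ are $\mathcal G_u$-measurable.

— *Proof of (a).*

Take $\psi=0$ and $0<\lambda\le\gamma/10$. By Eq. 5,

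$$(1+\theta/4)\,\bar n_P/Z\le1-\theta/2+5\delta/4.$$

Hence, when $\nu_{u-1}\le2$, Lemma 9 and Eq. 6 give

$$\log\mathbb E[e^{\lambda S_u^+}\mid\mathcal G_{u-1}]\le\lambda\sum_{y\in\mathcal Y_u}\mu F(1+2\delta)\le\lambda(A_u+32\mathcal E_u/\gamma).$$

By successive conditioning, the product over $u$ of $\mathbb I(\nu_{u-1}\le2)\exp\big(\lambda(S_u^+-A_u-32\mathcal E_u/\gamma)\big)$ has expectation at most one. With Eq. 7, this yields

$$\mathbb E\Big[\mathbb I(\Omega_{\ell-1})\exp\Big(\lambda\big(\hat f-G(\emptyset)-48\mathcal E/\gamma\big)\Big)\Big]\le1.\tag{8}$$

First take $f=1$ and $\lambda=\gamma/10$. Then $\hat f=\nu_\ell$ and $G(\emptyset)=1$, so Markov's inequality gives

$$\Pr(\Omega_{\ell-1},\ \nu_\ell>2,\ \mathcal E\le1)\le e^{4.8-\gamma/10}\le\frac1{20LK}.$$

Summing over $\ell$ and using $\Pr(\mathcal E>1)\le\varepsilon$, we obtain

$$\Pr(\Omega_L^c)\le\varepsilon+\frac1{20K}.\tag{9}$$

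Next take $\ell=L$, $f=c$ and $\lambda=1$, and let $X=\hat V(\pi)-V(\pi)\le2$. As $\gamma\ge80$, Eq. 8 implies $\mathbb E[\mathbb I(\Omega_L)e^{X-\mathcal E}]\le1$. Therefore

$$1+\mathbb EX\le\mathbb Ee^X\le1+e^2\,\mathbb E(1-e^{-\mathcal E})+e^2\Pr(\Omega_L^c)\le1+15\varepsilon+1/K.$$

— *Proof of (b).*

Take $\ell=L$, $f=c$ and $\psi=\psi^\circ$, so that $G(\emptyset)=V^\circ(\pi)$. Split the segments $y\in\mathcal Y_u$ with $\psi(y)<1$ into two $\mathcal G_{u-1}$-measurable sets. Let $\mathcal U_u$ contain those with $\bar n_P(y)\ge bq(y)/4$, and let $\mathcal B_u$ contain the others.

The variable $\bar n_P(y)$ is a sum of $b$ independent terms in $[0,\bar m(y)]$. Its mean is $bq(y)/2$, because $\zeta_i$ is a fair bit independent of $\pi_i$ and the trajectory. If $\psi(y)<1$, this mean exceeds $4\gamma\bar m(y)$, and the Chernoff bound gives $\Pr(y\in\mathcal B_u)\le e^{-\gamma/2}$.

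Let $\beta_u=2\sum_{y\in\mathcal B_u}m(y)\mu(y)$ and $\beta=\sum_u\beta_u$. Since $\mu$ sums to one over the segments with a given first step, last step, agent and first state,

$$\mathbb E\beta\le4CDL^2e^{-\gamma/2}\le\frac1{20K}.\tag{10}$$

For $y\in\mathcal U_u$, Eq. 5 gives

$$2\theta\le2(1+\delta)\frac{\gamma m}{\bar n_P}\le(1+\delta)\psi\le\psi+\delta,\qquad(1-\theta/4)\frac{\bar n_P}Z\ge1-\frac{3\theta}2-\delta.$$

Dropping the terms outside $\mathcal U_u$ can only decrease $S_u^-$. Hence, when $\nu_{u-1}\le2$, Lemma 9 with $\lambda=-1$ gives

$$\begin{aligned}\log\mathbb E[e^{-S_u^-}\mid\mathcal G_{u-1}]&\le-\sum_{y\in\mathcal U_u}\mu F\,(1-2\theta-3\delta/2)\\&\le-\sum_{y\in\mathcal U_u}\mu F\,(1-\psi-3\delta)\\&\le-A_u+\beta_u+48\mathcal E_u/\gamma.\end{aligned}$$

The last step uses Eq. 6 and the bound $\mu F\le2m\mu$ from Eq. 4.

Let $X=V^\circ(\pi)-\hat V(\pi)$. Successive conditioning and Eq. 7 give $\mathbb E[\mathbb I(\Omega_L)e^{X-\beta-\mathcal E}]\le1$, since $64/\gamma\le1$. We always have $X\le1$, and $X\le-1$ outside $\Omega_L$. By Eqs. 9 and 10,

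$$\mathbb Ee^X\le1+e\,(\varepsilon+\mathbb E\beta)+e^{-1}\Pr(\Omega_L^c)\le1+4\varepsilon+1/K.\qquad\blacksquare$$

### A.2 Proofs of Theorems 2 and 4

Theorem 2 is the case $N=1$ of Theorem 4. Let $b_0=\gamma\sqrt{CDLK/\Lambda}$. If $b_0<1$ or $b_0>K$, the claimed bound is at least $NK$ and holds trivially. So assume $1\le b_0\le K$. Then $b\le\min\{2b_0,K\}$.

Let $B=\lfloor K/b\rfloor$, and let $U$ be the right-hand side of Theorem 1(c). Order the batches by round and then by team. Condition on all batches and model draws that precede a given batch. Then the team's distribution $w$ and the shared distribution $\rho$ are fixed. The given batch is a fresh batch from $w$, independent of the model $Q\sim\rho$ used to evaluate it. Hence Theorem 1 applies after conditioning also on $Q$.

Fix a team, let $\pi^*$ be its best policy in $\Pi$, and let $V^*=V(\pi^*)$. For its round $j$, define

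$$\Delta_j=\sum_\pi w_j(\pi)(V(\pi)-V^*),\qquad\Phi_j=\sum_\pi w_j(\pi)e^{V^*-\hat V_j(\pi)},\qquad\varepsilon_j=\mathbb E\min\{1,\mathcal E^{(j)}\},$$

where $\mathcal E^{(j)}$ is the model error on this batch. On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Thus

$$e^{V^*-V^\circ(\pi)}\le1-\tfrac12\big(V(\pi)-V^*\big)+2\big(V(\pi)-V^\circ(\pi)\big).$$

Conditional Jensen's inequality and Theorem 1(b, c) now give

$$\mathbb E\log\Phi_j\le-\tfrac12\mathbb E\Delta_j+2U+4\varepsilon_j+1/K.$$

On the other hand, the updates of $w$ telescope:

$$\sum_{j=1}^B\log\Phi_j=\log\Big(\frac1{|\Pi|}\sum_\pi e^{\sum_j(V^*-\hat V_j(\pi))}\Big)\ge-\log|\Pi|+\sum_{j=1}^B\big(V^*-\hat V_j(\pi^*)\big).$$

Taking expectations and applying Theorem 1(a) to $\pi^*$, we find

$$\tfrac12\sum_j\mathbb E\Delta_j\le\log|\Pi|+2BU+19\sum_j\varepsilon_j+2B/K.$$

The regret of the team is at most $b\sum_j\mathbb E\Delta_j+b$. Summing over the teams and applying Lemma 10 gives

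$$R(K,N)\le Nb(1+2\log|\Pi|)+4N+228\,b\log|\mathcal P|+4NKU.$$

The first three terms sum to at most $228Nb\Lambda$. Since $1+\log b\le\gamma/10$, the last is at most $10N\gamma^2CDLK/b$. With $b_0\le b\le2b_0$, the total is at most $466\,\gamma N\sqrt{CDLK\Lambda}$. $\blacksquare$

### A.3 Proof of Theorem 5

We construct a distribution over the agents of one team under which every algorithm has expected regret at least $\sqrt{M\Gamma K}/250$. For $N$ teams, we draw their agents independently. From the viewpoint of one team, the others can be simulated as internal randomness, so the bounds add.

— *The environment.*

The states are the *strings* $\{0,1\}^\kappa$, the *signals* $\{1,\dots,\omega\}$, and the initial state $\bot$. There are six actions.

- `write0` and `write1` drop the first bit of the current string and append the given bit. Other states are treated as the zero string.
- `keep` leaves a string unchanged and leads to $\bot$ from any other state.
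- `draw` leads to a uniformly random signal.
- `rest` and `fail` lead to $\bot$.

Thus $C(P)=2^\kappa+2$. The cost is one if $a_L$ is `fail`, and zero otherwise.

— *The agents.*

Number the agents $0,\dots,D-1$. Divide the initial steps into $\lfloor L/(2\kappa+4)\rfloor$ blocks of length $\kappa+2$, all of which end by step $\lfloor L/2\rfloor$. An *arm* is a triple consisting of a block, a string and an agent, so there are $M$ arms. A stint *activates* the arm $(j,x,d)$ if it has agent $d$ and begins at the last step of block $j$ in state $x$.

Consider a stint that activates no arm. On the first $\kappa$ steps of a block, agent $0$ plays `write0` and every other agent plays `write1`. On the last two steps, all agents play `keep`. After the blocks they play `rest`, except that at step $L$ they play `fail` with probability $1/2$.

For the other stints, fix disjoint sets $T_1,T_2\subseteq\{\lfloor L/2\rfloor+1,\dots,L-1\}$ of size $\lfloor L/5\rfloor$. The agent privately chooses independent uniform times $t_1\in T_1$ and $t_2\in T_2$. It plays `draw` at those times and `rest` at all other steps before $L$. If it is not interrupted, this produces independent pairs $z_i=(t_i+1,s_{t_i+1})$, which are uniform on disjoint sets $X_1,X_2$ of size $\Gamma$.

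At step $L$, this agent plays `fail` with probability $1/2$ and `rest` otherwise, unless it has activated one special arm $a^*$. In that case, the probability of `fail` is $1/2-\alpha\,\sigma(z_1)\sigma(z_2)$. The arm $a^*$ and the signs $\sigma:X_1\cup X_2\to\{\pm1\}$ are uniform and independent, and

$$n_0=\lceil25K/M\rceil,\qquad\alpha=\sqrt{\Gamma/(40n_0)}<1/2.$$

These agents are semi-Markov.

— *The policy class.*

For an arm $a=(j,x,d)$ and signs $\sigma$, fix an agent $d'\ne d$ and define a Markov switching policy $\pi_{a,\sigma}$ as follows. It uses agent $0$ before block $j$. In block $j$, it writes $x$ using agents $0$ and $1$, then selects $d'$, and then selects $d$. Afterwards it keeps the current agent, except that it selects $d'$ whenever $(t,s_t)$ lies in $X_1\cup X_2$ and has sign $-1$.

Let $\Pi$ be the set of these policies, so $|\Pi|\le M4^\Gamma$. We have

$$V(\pi_{a^*,\sigma})=\tfrac12-\alpha\Pr\big(\sigma(z_1)=\sigma(z_2)=1\mid\sigma\big),$$

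whose average over $\sigma$ is $1/2-\alpha/4$.

Say that an episode *tests* arm $a$ if the stint containing step $\lfloor L/2\rfloor$ activated $a$. Let $K_a$ be the number of such episodes, so $\sum_aK_a\le K$. An episode that tests $a^*$ has conditional expected cost at least $1/2-\alpha$, and any other episode has conditional expected cost $1/2$. Hence the average regret is at least

$$\alpha\,(K/4-\mathbb EK_{a^*}).\tag{11}$$

— *Bounding the number of tests.*

We use the standard second-moment method. Let $\Pr_0$ denote the law when no arm is special. For a fixed arm $a$, generate in advance one triple $(z_1,z_2,o)$ for each test, where $o=-1$ for `fail` and $o=1$ for `rest`. A triple has no effect before its episode has become a test. So the event $\{K_a>n_0\}$ depends only on the first $n_0$ triples and on independent randomness whose law is the same under $\Pr_0$ and under $a^*=a$.

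Given $\sigma$, the likelihood ratio of one triple is $1+2\alpha\,o\,\sigma(z_1)\sigma(z_2)$. Let $\sigma'$ be an independent copy of $\sigma$, and let $R_i$ be the average of $\sigma\sigma'$ over $X_i$. Then $R_1$ and $R_2$ are independent, and $\mathbb Ee^{\lambda R_i}\le e^{\lambda^2/(2\Gamma)}$. The $\chi^2$-divergence of the first $n_0$ triples, averaged over $\sigma$, from their law under $\Pr_0$ satisfies

$$1+\chi^2=\mathbb E(1+4\alpha^2R_1R_2)^{n_0}\le\mathbb Ee^{\Gamma R_1R_2/10}\le\mathbb Ee^{\Gamma R_2^2/200}\le(1-1/100)^{-1/2}.$$

The last step is the sub-Gaussian bound $\mathbb Ee^{x\Gamma R_2^2/2}\le(1-x)^{-1/2}$ for $0\le x<1$. The total variation distance is therefore at most $\sqrt{\chi^2}/2\le1/25$.

By Markov's inequality, $\frac1M\sum_a\Pr_0(K_a>n_0)\le K/(Mn_0)\le1/25$. Thus $\Pr(K_{a^*}>n_0)\le2/25$. Since $n_0\le26K/M\le K/25$, we get $\mathbb EK_{a^*}\le3K/25$. Finally, $\alpha\ge\sqrt{M\Gamma/(1040K)}$, so Eq. 11 is at least $0.13\,\alpha K\ge\sqrt{M\Gamma K}/250$. $\blacksquare$

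### A.4 Proof of Theorem 6

Let $r=L4^L$, let $\mathcal S=\{1,\dots,2r\}$, and let $\mathcal A$ consist of all $r$-element subsets of $\mathcal S$. After action $a$, the next state is uniform on $a$, so $C(P)=2$. The cost is zero if $a_L=\{1,\dots,r\}$, and one otherwise. Let $\mathcal D=\{0,1\}$, and let $\Pi$ consist of the $2^L$ fixed sequences of agents.

Draw a uniform $\vartheta\in\{0,1\}^L$ and independent uniform bijections $\phi_t:\{0,1\}\times\{1,\dots,r\}\to\mathcal S$ for $2\le t\le L$. Set

$$U_1=\mathcal S,\qquad U_t=\phi_t(\{1\}\times\{1,\dots,r\})\ \text{ for }2\le t\le L,\qquad U_{L+1}=\{1,\dots,r\}.$$

At step $t$ in state $s$, agent $d$ plays $U_{t+1}$ if $s\in U_t$ and $d=\vartheta_t$. Otherwise it plays the complement of $U_{t+1}$. An episode then has cost zero exactly when $(d_1,\dots,d_L)=\vartheta$.

For $t\ge2$, we can generate the state in episode $k$ as $\phi_t(x,J_{k,t})$. Here $x$ indicates whether the switches so far agree with $\vartheta$, and the indices $J_{k,t}$ are independent and uniform on $\{1,\dots,r\}$. With probability at least $1-LK^2/(2r)\ge31/32$, the indices $J_{1,t},\dots,J_{K,t}$ are distinct for every $t$.

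Condition on such indices. Each evaluation of $\phi_t$ is then at a new argument. Whatever $\vartheta$ and the switches are, its value is uniform among the states not yet seen at step $t$. The array of observed states is therefore independent of $\vartheta$.

Given this array and the algorithm's randomness, the sequences it would try while receiving only cost one form a fixed list of length $K$. That list contains $\vartheta$ with probability at most $K2^{-L}\le1/4$. Hence, with probability at least $1/2$, all $K$ episodes have cost one, while the best policy has cost zero. $\blacksquare$

## B Useful lemmas

**Lemma 7.** *Let $\mathcal G_u$ be generated by all $\pi_i$ and $\zeta_i$, the first $u$ steps of every episode in the batch, and the entirety of every recorded stint that begins by step $u$. For $i\in I_u$, let $Y_i$ be the stint of episode $i$ that begins at step $u$, or the empty sequence if there is none. Given $\mathcal G_{u-1}$, the $Y_i$ are independent, and for every $y\in\mathcal Y_u$,*

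$$\sum_{i\in I_u}\Pr(y\preceq Y_i\mid\mathcal G_{u-1})=\mu(y)\,\bar n_P(y).$$

*Proof.* The episodes are independent, and $\mathcal G_{u-1}$ is generated by a separate function of each. So they remain independent given $\mathcal G_{u-1}$.

Suppose $i\in I_u$ and $u>1$. By parity, the stint containing step $u-1$ is not recorded. Every recorded stint that begins before step $u$ has therefore ended by step $u-2$, and both it and its end can be read from $h_{i,u}$. Thus $\mathcal G_{u-1}$ reveals only $(\pi_i,\zeta_i,h_{i,u})$ about this episode. The same is trivially true for $u=1$. The formula now follows from Eq. 1. $\blacksquare$

**Lemma 8.** *For $p,p'\ge0$ and $0<\eta\le1$, we have $|p'-p|\le\eta p+\frac2\eta(\sqrt{p'}-\sqrt p)^2$.*

*Proof.* With $x=\sqrt{p'}-\sqrt p$, we have $|p'-p|\le2\sqrt p\,|x|+x^2\le\eta p+(1+1/\eta)x^2$. $\blacksquare$

**Lemma 9.** *In the notation of Appendix A.1, suppose $\nu_{u-1}\le2$. Let $\mathcal U\subseteq\mathcal Y_u$ and $x:\mathcal U\to\mathbb R$ be $\mathcal G_{u-1}$-measurable, with $0\le x\le\frac54F/Z$. For $|\lambda|\le\gamma/10$,*

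$$\log\mathbb E\Big[\exp\Big(\lambda\sum_{y\in\mathcal U}n(y)x(y)\Big)\,\Big|\,\mathcal G_{u-1}\Big]\le\lambda\sum_{y\in\mathcal U}\mu\,\bar n_P\,x+\frac{|\lambda|}2\sum_{y\in\mathcal U}\mu F(\theta+\delta).$$

*Proof.* All expectations are conditional on $\mathcal G_{u-1}$. For $i\in I_u$, let $\xi_i=\sum_{y\in\mathcal U,\,y\preceq Y_i}x(y)$. By Lemma 7, these variables are independent, and $\sum_i\mathbb E\xi_i=\sum_{\mathcal U}\mu\,\bar n_Px$.

For $k\ge2$, we order the factors of $\xi_i^k$, as in Kac's moment formula, to get

$$\sum_i\mathbb E\xi_i^k\le k!\sum_{y_1\preceq\dots\preceq y_k\text{ in }\mathcal U}\mu(y_k)\,\bar n_P(y_k)\prod_{j=1}^kx(y_j).$$

Both $m$ and $\delta$ are constant along such a chain. By Eq. 5 and the definition of $\theta$,

$$\bar n_P\,x\le\tfrac54(1+\delta)F,\qquad m\,x\le\tfrac5{4\gamma}\theta F\le\tfrac5{4\gamma}F.$$

By Eq. 4, summing out $y_k$ leaves at most $\frac52(1+\delta)\,m\,\mu(y_{k-1})$. For $j=k-1,\dots,2$, summing out $y_j$ replaces $m\,\mu(y_j)x(y_j)$ by at most $\frac5{2\gamma}m\,\mu(y_{j-1})$. For $y_1$ we use $m\,x\le\frac5{4\gamma}\theta F$. As $\theta(1+\delta)\le\theta+\delta$, we obtain

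$$\sum_i\mathbb E\xi_i^k\le k!\cdot\frac54\Big(\frac5{2\gamma}\Big)^{k-1}\sum_{y\in\mathcal U}\mu F(\theta+\delta).$$

Now use $\log\mathbb Ee^{\lambda\xi_i}\le\mathbb Ee^{\lambda\xi_i}-1$ and expand the exponential. Since $5|\lambda|/(2\gamma)\le1/4$, the terms with $k\ge2$ contribute at most $\frac5{12}|\lambda|\sum_{\mathcal U}\mu F(\theta+\delta)$. $\blacksquare$

**Lemma 10.** *For any number of teams, the sum of $\mathbb E\min\{1,\mathcal E\}$ over all batches, each evaluated with the model drawn for it, is at most $6\log|\mathcal P|$.*

*Proof.* Consider one batch and condition on everything that precedes it, as in Appendix A.2. For $Q\in\mathcal P$, let $\mathcal L(Q)=\prod_{i,u}Q(s_{i,u}\mid h_{i,u})/P(s_{i,u}\mid h_{i,u})$, and let $\mathcal E(Q)$ be its model error.

For each transition, $\sum_s\sqrt{P(s\mid h)Q(s\mid h)}=1-H^2(h)/2\le e^{-H^2(h)/2}$. Successive conditioning therefore gives $\mathbb E[\mathcal L(Q)^{1/2}e^{\mathcal E(Q)/2}]\le1$. By the Cauchy–Schwarz inequality and the bound $e^{-x/2}\le1-\frac13\min\{1,x\}$ for $x\ge0$,

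$$\mathbb E\,\mathcal L(Q)^{1/4}\le\big(\mathbb Ee^{-\mathcal E(Q)/2}\big)^{1/2}\le1-\tfrac16\mathbb E\min\{1,\mathcal E(Q)\}.$$

Since $\log x\le x-1$, it follows that

$$\mathbb E\log\sum_Q\rho(Q)\mathcal L(Q)^{1/4}\le-\tfrac16\sum_Q\rho(Q)\,\mathbb E\min\{1,\mathcal E(Q)\}.$$

By step (iv) of the algorithm, the logarithms on the left telescope over the batches to $\log\big(|\mathcal P|^{-1}\sum_Q\prod\mathcal L(Q)^{1/4}\big)$, where the product is over all batches. Keeping only the term $Q=P$ shows that this is at least $-\log|\mathcal P|$. Taking expectations proves the claim. $\blacksquare$
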